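\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}

\title{\bf The Worst-Case Packet-Rate Region for QSR-Dissipativity of Networks of Output Feedback Passive Systems under Impulsive Event-Triggered Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Passivity indices let one certify a large interconnection without modeling its parts. We determine how much communication such a guarantee needs. The plant consists of $n$ statically coupled subsystems without feedthrough. They may be nonlinear and time-varying, and are known only through output passivity indices $\rho_i$ and bounds $b_i$ on their high-frequency gains. Links have no delay or loss, actuators may apply impulses, and the links share a medium described by a convex set of packet rates. We give a necessary and sufficient condition for a deterministic protocol to make every such plant QSR-dissipative up to a bias, while respecting the medium up to an arbitrarily small slack and sublinear bursts. The supply rates covered include passivity and finite $L_2$ gain. The condition has the same form when the links are (i) on the plant's outputs, (ii) on the controller's outputs, or (iii) on both. For dedicated links of rates $r_i$, it is the classical compositional matrix inequality with $\rho_i$ replaced by $\rho_i+r_i/(2b_i)$. For passivation of scalar subsystems over one shared channel, the least capacity is a MaxCut-type quadratic program. It is NP-hard to compute, yet a trigger that knows neither the coupling nor the indices attains it. Sharing a medium saves at most a factor $O(\log n)$ over a fixed allocation, and this order is sharp. Protocols that only use holds, or that apply impulses only on a fixed clock, give no such guarantee unless the plant needs no control.
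\end{abstract}

\section{Introduction}

A large cyber-physical system has many physically coupled parts, whose sensors and actuators compete for a communication medium. Its designer needs to know whether the medium is sufficient and how to divide it. Accurate models of all the parts are rarely available. Dissipativity theory deals with this by describing each part through an energy inequality, and by combining these inequalities in one matrix test \cite{willems,moylanhill,amp}. That test contains no measure of communication.

Most results that do involve communication give sufficient conditions. Scheduling protocols are analyzed through a maximum allowable transfer interval \cite{walsh,nesic}. Decentralized event triggers come with stability guarantees and with bounds on inter-event times that are computed from a model \cite{wang,dolk}. Necessary conditions mostly concern bit rates for a known plant. They cover stabilization \cite{nair}, quadratic cost \cite{kostina}, $H_\infty$ performance under an uncertain initial state \cite{malik}, event timing \cite{khojasteh}, and invariance in networks \cite{kawan}. For packet rates, Antunes and Hespanha \cite{antunes} show that event triggering cannot improve both the $\ell_2$ gain and the rate of optimal periodic control, for a known discrete-time linear plant with one link.

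Passivity was combined with event triggering in \cite{yu}. Our starting point is the report of Rahnama, Xia and Antsaklis \cite{rxa}. It places triggers on the plant's side, on the controller's side, or on both, and derives sufficient conditions for QSR-dissipativity from passivity indices alone. Delays, quantization and losses are added in \cite{rxa2}. The report argues that the indices determine how much communication is needed, and proposes this as a design principle for large-scale systems. Its theorems, however, bound triggering thresholds and not packet rates.

We prove an exact form of this principle for networks of any size. We assume a known static coupling, and subsystems that have no feedthrough, may vary in time, and have known output passivity indices and bounds on their high-frequency gains. Protocols are deterministic, links have no delay or loss, and impulses are allowed. Guarantees must hold uniformly over the unknown subsystems. In this setting one inequality, \eqref{eq:star} below, decides whether a given medium is sufficient for a given supply rate, in all three architectures. It also shows that the least capacity of a shared channel and the least total capacity of dedicated links are related as a quadratic program is to its semidefinite relaxation. We know of no earlier exact packet-rate region for the dissipativity of a network.

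Several ingredients are borrowed. Event-triggered impulses appear in \cite{astrom} and in spiking control \cite{eilers}. Our trigger combines an energy account \cite{hannaford,girard}, multiplicative zooming \cite{brockett}, and the max-weight rule of queueing theory \cite{tassiulas}. With no communication, our converse is a statement of the same kind as the exactness of scaled small-gain tests for time-varying uncertainty \cite{megretski,shamma}. Its proof uses Blackwell's approachability argument \cite{blackwell}. The step particular to networks is a construction of subsystems for which a packet on link $i$ removes energy only from subsystem $i$, even when the sensing or the actuation is centralized.

Section \ref{sec:back} gives definitions and the results we quote. Section \ref{sec:prob} states the problem. Section \ref{sec:main} contains the theorems, with proofs and examples, and Section \ref{sec:con} concludes.

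\section{Mathematical Background}
\label{sec:back}

We write $|\cdot|$ for the Euclidean norm, $\one$ for the vector of ones, and $\sym X=(X+X^T)/2$. Inequalities between vectors hold entrywise. Consider the system
\begin{equation}
\label{eq:sys}
\dot x=f(t,x)+g(x)v,\qquad y=h(x),
\end{equation}
whose input $v$ and output $y$ have the same dimension. The map $f$ is measurable in $t$, and on bounded sets of $(t,x)$ it is bounded and Lipschitz in $x$. The map $g$ is locally Lipschitz and $h$ is $C^1$.

\begin{definition}
Let $\rho\in\R$ and $b>0$. System \eqref{eq:sys} belongs to the class $\mathcal P(\rho,b)$ if:
\begin{itemize}
\item[(a)] it is output feedback passive with index $\rho$, that is, some nonnegative, radially unbounded $C^1$ storage function $V(x)$ satisfies
$\nabla V^T(f+gv)\le v^Ty-\rho|y|^2$ for all $t,x,v$;
\item[(b)] its high-frequency gain $\frac{\partial h}{\partial x}g$ is symmetric and satisfies $0\preceq\frac{\partial h}{\partial x}g\preceq bI$ for all $x$.
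\end{itemize}
\end{definition}

A negative $\rho$ is a shortage of passivity. For a mechanical system with force input and velocity output, (b) says that the inertia is at least $1/b$. No common bound is placed on the drift or on the dimension of the state.

An \emph{impulse} $p$ in the input moves the state instantly along $dx/ds=g(x)p$, from $s=0$ to $s=1$. Signals are left-continuous, so $y(t)$ is the output before an impulse at time $t$, and $y(t^+)$ is the output after it.

\begin{lemma}
\label{lem:kick}
For a system in $\mathcal P(\rho,b)$, an impulse $p$ changes $V$ by at most $p^Ty+\frac b2|p|^2$. The impulse $p=-y/b$ lowers $V$ by at least $|y|^2/(2b)$ and does not increase $|y|$. In particular $|y|^2/(2b)\le V$.
\end{lemma}

\begin{proof}
Since (a) holds for all $v$, we have $g^T\nabla V=h$. During the impulse $y(s)=y+s\bar B(s)p$, where $\bar B(s)$ is an average of high-frequency gains, so $0\preceq\bar B(s)\preceq bI$. Hence $dV/ds=p^Ty(s)\le p^Ty+sb|p|^2$. The state therefore stays bounded, and integration gives the first claim. For $p=-y/b$ the bound equals $-|y|^2/(2b)$, and $y(1)=(I-\bar B(1)/b)y$. The last claim follows from $V\ge0$.
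\end{proof}

We will use the following known facts about semidefinite relaxation.

\begin{theorem}[\cite{nrt,pataki,nesterov,ammn}]
\label{thm:sdp}
Let $\Phi$ be symmetric, and let $F_1,\dots,F_n\succeq0$ have a positive definite sum. Put
\[
\mathrm{opt}=\max\{y^T\Phi y:\ y^TF_iy\le1\ \forall i\},\qquad
\mathrm{sdp}=\max\{\tr\Phi X:\ X\succeq0,\ \tr F_iX\le1\ \forall i\}.
\]
\begin{itemize}
\item[(a)] $\mathrm{sdp}\le c_n\,\mathrm{opt}$, where $c_1=c_2=1$ and $c_n=2\ln(2n^2)$ for $n\ge3$.
\item[(b)] If the constraints are $y_i^2\le1$ on $\R^n$ and $\Phi\succeq0$, then $\mathrm{sdp}\le\frac\pi2\,\mathrm{opt}$.
\item[(c)] There is an absolute $c>0$ such that, for these same constraints and every $n\ge2$, some $\Phi$ has $\mathrm{sdp}\ge c\ln n\cdot\mathrm{opt}>0$.
\end{itemize}
\end{theorem}

\section{Problem Statement}
\label{sec:prob}

A \emph{plant} consists of subsystems $G_i\in\mathcal P(\rho_i,b_i)$, $i=1,\dots,n$, with inputs $v_i$, outputs $y_i\in\R^{m_i}$ and storage functions $V_i$. They are coupled by
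\[
v=w-My+u,
\]
where $w$ is a locally square integrable external input and $u$ is the control. The designer knows $M$, $\rho_i$ and $b_i$, and nothing else about the $G_i$. Define
\[
\sigma_i(w,y)=y_i^T(w-My)_i-\rho_i|y_i|^2,\qquad E_i(y)=\frac{|y_i|^2}{2b_i}.
\]
Then $\dot V_i\le\sigma_i(w,y)+u_i^Ty_i$ between impulses.

The goal is dissipativity with respect to
\[
\omega(w,y)=w^TRw+2w^TSy+y^TQy,
\]
with $R$ and $Q$ symmetric. We call $\omega$ \emph{admissible} if $Q\preceq0$ and, for each $i$, $\omega$ is negative at some $(w,y)$ with $y_j=0$ for all $j\ne i$. The $L_2$-gain supply rate $\gamma^2|w|^2-|y|^2$ is admissible. So is $w^Ty-\rho_0|y|^2-\nu_0|w|^2$ for all $\rho_0\ge0$ and $\nu_0\in\R$.

A \emph{packet} is an arbitrary message, delivered at once and without loss. A link carries at most one packet at any instant. Each actuator follows a \emph{plan}, which is a locally bounded measurable function of time together with a locally finite set of impulses. It starts with a fixed plan and keeps its current plan until that is replaced. A plan installed at time $t$ may contain an impulse at $t$. A zero-order hold is a constant plan, and the response of a dynamic controller to a held input is also a plan. We consider three architectures, which correspond to those of \cite{rxa} with the controller left free.

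\begin{itemize}
\item[(P)] \emph{Links on the plant's side.} Sensor $i$ decides whether and what to send on uplink $i$ at time $t$ from $y_i|_{[0,t]}$ and from all packets sent before $t$. When a packet arrives, the controller may replace the plans of all actuators, using all the packets it has received.
\item[(C)] \emph{Links on the controller's side.} The controller decides whether and what to send on each downlink at time $t$ from $y|_{[0,t]}$. When a packet arrives on downlink $i$, actuator $i$ may replace its plan, using the packets it has received.
\item[(PC)] \emph{Links on both sides.} The sensors are as in (P) and the actuators are as in (C). The controller decides on the downlinks at time $t$ from the uplink packets sent up to and including $t$.
\end{itemize}

A \emph{protocol} is a deterministic choice of these rules, the same for all plants. We require that, for every plant, initial state and $w$, the closed loop has a trajectory on $[0,\infty)$ with finitely many packets in each bounded interval. This trajectory is unique, by induction on the packets. Let $N(s,t]$ be the vector that counts the packets on each link during $(s,t]$.

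A \emph{medium} is a nonempty compact convex set $\C$ of nonnegative rate vectors, with one entry per link, such that $0\le r'\le r\in\C$ implies $r'\in\C$. Dedicated links form a box. One shared channel forms a simplex. Links that interfere with one another form the convex hull of the rate vectors that can be used simultaneously. We write $\bar r$ for the largest entry of any vector in $\C$.

\begin{definition}
\label{def:support}
The medium $\C$ \emph{supports} $\omega$ in a given architecture if for every $\eps>0$ there is a protocol with the following property. For each $K>0$ there are a number $\beta$ and a function $B(T)=o(T)$ such that, for every plant and every initial state with $\sum_iV_i\le K$:
\begin{itemize}
\item[(D)] $\int_0^T\omega(w,y)\,dt\ge-\beta$ for all $w$ and $T$;
\item[(R)] if $|w(t)|\le K$ for all $t$, then for all $0\le s\le t\le T$ there is $r\in\C$ with
\[
N(s,t]\le(t-s)(r+\eps\one)+B(T)\one .
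\]
\end{itemize}
\end{definition}

Property (D) is QSR-dissipativity in input-output form, with bias $\beta$. Property (R) is imposed on every time window because unused capacity cannot be stored. Neither $\beta$ nor $B$ may depend on the unknown models. Our question is which media support which supply rates.

\section{Main Results}
\label{sec:main}

Put $\C_0=\C$ in (P) and (C), and $\C_0=\{r\in\R^n:(r,r)\in\C\}$ in (PC). For $\theta\ge0$ let
\[
\psi(\theta)=\max_{r\in\C_0}r^T\theta .
\]
This function is continuous, positively homogeneous and nondecreasing in each entry. Theorems \ref{thm:suff} and \ref{thm:nec} show that, in each architecture, $\C$ supports an admissible $\omega$ \emph{if and only if} there are $d_1,\dots,d_n>0$ with
\begin{equation}
\label{eq:star}
\sum_{i=1}^nd_i\sigma_i(w,y)\ \le\ \omega(w,y)+\psi\big(d_1E_1(y),\dots,d_nE_n(y)\big)\qquad\text{for all vectors }w,y.
\end{equation}

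\subsection{QSR-dissipativity -- Sufficiency in the Three Architectures}

\begin{theorem}
\label{thm:suff}
Let $\omega$ be admissible, and suppose that \eqref{eq:star} holds with all $d_i>0$. Then $\C$ supports $\omega$ in each of (P), (C) and (PC), with $B(T)=O(\log(2+T))$. The protocol is built from $d_i$, $b_i$, $\C$ and $\eps$ alone. Its bias for zero initial energy can be made arbitrarily small.
\end{theorem}

\begin{proof}
\emph{The protocol.} Fix $\eps>0$ and $\theta_0>0$, and put $\mu=2(\bar r+\eps)/\eps$. Choose $c>0$ with $c|r|^2\le\eps/2$ on $\C_0$. For a positive vector $\theta$, let $r(\theta)$ maximize $r^T\theta/(\one^T\theta)-c|r|^2$ over $\C_0$. It is the projection of $\theta/(2c\,\one^T\theta)$ onto $\C_0$, so it is locally Lipschitz. By its definition,
\begin{equation}
\label{eq:mw}
\big(r(\theta)+\tfrac\eps2\one\big)^T\theta\ \ge\ \psi(\theta).
\end{equation}

At time $0$, sensor $i$ announces the threshold $\theta_i(0)=\theta_0+d_iE_i(y(0))$. Between packets $u=0$ and
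\begin{equation}
\label{eq:theta}
\dot\theta_i=-\frac1\mu\Big(r_i(\theta)+\frac\eps2\Big)\theta_i+\frac{\theta_0}{(1+t)^2}.
\end{equation}
The triggering condition is
\[
d_iE_i(y(t))=\theta_i(t).
\]
When it is met, sensor $i$ sends $y_i(t)$, actuator $i$ applies the impulse $-y_i(t)/b_i$, and $\theta_i$ is multiplied by $1+1/\mu$. Every sensor can compute $\theta$ from past packets, so this is possible in (P). In (PC) the controller forwards each packet. In (C) it runs all the triggers itself.

An impulse on subsystem $i$ changes no other state and does not increase $E_i$, while $\theta_i$ strictly increases. Hence $d_iE_i(y)\le\theta_i$ always holds, strictly so just after each packet. We now work on the maximal interval of existence.

\emph{Dissipativity.} Let $W=\sum_id_iV_i+\mu\sum_i\theta_i$. A packet on link $i$ raises $\mu\theta_i$ by $\theta_i$. By Lemma \ref{lem:kick} it lowers $d_iV_i$ by at least $d_iE_i=\theta_i$. So $W$ does not increase at packets. Between packets, \eqref{eq:mw}, \eqref{eq:star} and the monotonicity of $\psi$ give
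\begin{equation}
\label{eq:W}
\dot W\le\sum_id_i\sigma_i-\psi(\theta)+\frac{\mu n\theta_0}{(1+t)^2}\le\omega(w,y)+\frac{\mu n\theta_0}{(1+t)^2}.
\end{equation}
Since $W\ge0$ and $E_i\le V_i$, we obtain
\[
\int_0^T\omega\,dt\ge-(1+\mu)\sum_id_iV_i(0)-2\mu n\theta_0 .
\]
This is (D), and $\theta_0$ is arbitrary.

\emph{Rates.} The triggers keep $|y|^2$ below a constant multiple of $W$. As $Q\preceq0$, the supply $\omega$ is at most a constant multiple of $|w|\sqrt W+|w|^2$. By \eqref{eq:W}, $W$ is bounded on bounded intervals. If $|w|\le K$ and $\sum_iV_i(0)\le K$, then $\sqrt{1+W}$ grows at most linearly, so $\theta_i\le c'(1+t)^2$ with $c'$ independent of the plant. Comparison in \eqref{eq:theta} gives $\theta_i\ge c''(1+t)^{-2}$ with $c''=\theta_0\min\{1,\mu/(\bar r+\eps)\}$.

Integrating $\ln\theta_i$ and dropping the positive forcing term in \eqref{eq:theta},
\[
N_i(s,t]\,\ln\Big(1+\frac1\mu\Big)\le\frac1\mu\int_s^t\Big(r_i(\theta)+\frac\eps2\Big)d\tau+\ln\frac{\theta_i(t^+)}{\theta_i(s^+)} .
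\]
So the states and the number of packets are bounded on bounded intervals, and the trajectory exists for all time. We have $1/\ln(1+1/\mu)\le\mu+1$ and $(\bar r+\eps/2)/\mu\le\eps/2$. Therefore, under the hypotheses of (R),
\[
N_i(s,t]\le\int_s^tr_i(\theta)\,d\tau+\eps(t-s)+(\mu+1)\ln\frac{c'(1+T)^4}{c''}.
\]
The average of $r(\theta)$ over $(s,t]$ lies in $\C_0$ by convexity. This proves (R).
\end{proof}

For dedicated links, $r(\theta)$ can be replaced by the constant vector of link rates. Each trigger then uses only its own output, and no sensor needs to hear another.

\subsection{QSR-dissipativity -- Necessity in the Three Architectures}

\begin{theorem}
\label{thm:nec}
Let $\omega$ be admissible, and fix any of (P), (C) and (PC). If no $d_1,\dots,d_n>0$ satisfy \eqref{eq:star}, then $\C$ does not support $\omega$. This remains true if (D) and (R) are required only for linear time-varying subsystems of orders $m_i+1$.
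\end{theorem}

We give each subsystem a hidden energy reservoir, which it uses to shape its output. We then choose outputs that extract energy through $w$ while no reservoir runs out.

\begin{proof}
\emph{Step 1: patterns.} A \emph{pattern} is a pair of vectors $\xi=(\bar w,\bar y)$. Put $a_0=-\omega$, $a_i=\sigma_i$ for $i\ge1$, and $E_0=0$. For a probability vector $\lambda=(\lambda_0,\dots,\lambda_n)$ let
\[
F(\lambda,\xi)=\sum_{i=0}^n\lambda_ia_i(\xi)-\psi\big(\lambda_1E_1(\bar y),\dots,\lambda_nE_n(\bar y)\big).
\]
For every $\lambda$, some pattern makes $F$ positive. There are three cases.
\begin{itemize}
\item If all $\lambda_i>0$, this is the failure of \eqref{eq:star} for $d_i=\lambda_i/\lambda_0$.
\item If $\lambda_0=0$, take $\bar y\ne0$ supported on one subsystem $i$ with $\lambda_i>0$, and let $\bar w$ be a large multiple of $\bar y$.
\item If $\lambda_0>0$ and $\lambda_i=0$, admissibility gives a pattern with $\bar y$ supported on subsystem $i$ and $\omega<0$. Then $F=-\lambda_0\omega>0$.
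\end{itemize}
By compactness there are a finite set $\mathcal X$ of patterns and $\eta>0$ with
\begin{equation}
\label{eq:eta}
\max_{\xi\in\mathcal X}F(\lambda,\xi)\ge\eta\qquad\text{for every probability vector }\lambda.
\end{equation}
Let $\xi^{(j)}$ be the pattern obtained from $\xi$ by setting $\bar w$ and all $\bar y_i$, $i\ne j$, to zero. Scaling $\mathcal X$ and $\eta$, we may assume that $|\bar w|$, $|a_i|$ and $E_i$ are at most $1$ at every $\xi\in\mathcal X$ and every $\xi^{(j)}$. Then $\eta\le1$.

Put $\eps=\eta/8$. Suppose that a protocol satisfies Definition \ref{def:support} for this $\eps$, and take $\beta$ and $B$ for $K=n$. Define
\[
\Delta=\frac{\eta}{16\,(1+2n(\bar r+1))},\qquad
\Gamma=2\sqrt{n+1}\,(2+\bar r),\qquad
A=\frac14\Big(\frac{\Gamma^2}{2\eta}+2\Gamma\Big)^{-1}.
\]
Choose an integer $k^*$ with
\begin{equation}
\label{eq:kstar}
A\big(k^*\eta/2-\Gamma\sqrt{k^*}\big)>\beta+\tfrac14 .
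\end{equation}
Since $B(T)=o(T)$, we can then choose $L\ge2$ so that $T=1+2k^*L$ satisfies $B(T)\le\eps L$. Put $\alpha=\sqrt{A/L}\le1$.

\emph{Step 2: the subsystems.} For locally bounded measurable $\kappa_i(t)\in\R^{m_i}$, consider
\begin{equation}
\label{eq:adv}
\dot y_i=b_i\big(v_i-\rho_iy_i+\kappa_i(t)z_i\big),\qquad \dot z_i=-\kappa_i(t)^Ty_i,\qquad y_i(0)=0,\quad z_i(0)=\sqrt2 .
\end{equation}
This system belongs to $\mathcal P(\rho_i,b_i)$, with $V_i=E_i(y)+z_i^2/2$ and $V_i(0)=1$. Define the \emph{accounts}
\[
J_0(t)=1-\int_0^t\omega\,d\tau,\qquad J_i=z_i^2/2\quad(i\ge1).
\]
Impulses do not change them. Between impulses,
\begin{equation}
\label{eq:J}
\dot J_i=a_i(w,y)+u_i^Ty_i-\frac d{dt}E_i(y),\qquad i=0,\dots,n,
\end{equation}
where the last two terms are zero for $i=0$.

We construct $\kappa$ and $w$ forward in time. Suppose that they are fixed up to time $t$, and that the current plans contain no impulse in $(t,s)$. Prescribe on $(t,s]$ a bounded $w$ and a Lipschitz path $y$ starting from $y(t^+)$. Take $u$ from the current plans and compute the $J_i$ from \eqref{eq:J}. If they stay positive, set
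\[
z_i=\sqrt{2J_i},\qquad \kappa_i=(\dot y_i/b_i-v_i+\rho_iy_i)/z_i ,
\]
and let $\kappa$ and $w$ vanish after $s$. Then \eqref{eq:adv} holds, so the closed loop follows the prescribed path until the next packet or until $s$.

The protocol is deterministic and causal. We may therefore try several paths, see when each would cause a packet, and keep one of them up to that time. Steps 3--6 assume that the accounts stay positive and that there are finitely many packets. Step 7 verifies both assumptions.

\emph{Step 3: resets.} A \emph{reset with tolerance $\delta$} returns the output to zero as follows. Put $w=0$ and move $y$ linearly to zero, in a time so short that no planned impulse is reached. If a packet is sent during this ramp or at its end, start a new ramp from the output just after the packet. Stop as soon as $y(t^+)=0$.

Make the $m$th ramp so short that its duration, and the integral of each $|a_i|+|u_i^Ty_i|$ along it, are less than $2^{-m}\delta$. The whole reset then lasts less than $\delta$. No $E_i$ increases along a ramp, so by \eqref{eq:J} each account loses less than $\delta$. We begin the construction with a reset of tolerance $1/4$, in case there are impulses at time $0$.

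\emph{Step 4: rounds.} A \emph{round} with pattern $\xi=(\bar w,\bar y)\in\mathcal X$ starts at a time $t$ with $y(t^+)=0$. Let $s$ be the earlier of $t+\Delta$ and the first planned impulse after $t$, and put $\ell=s-t$. Choose a Lipschitz function $\phi:[t,s]\to[-1,1]$ with $\phi(t)=\phi(s)=0$ such that, for the currently planned $u$,
\begin{equation}
\label{eq:phi}
\int_t^s(1-\phi^2)\le\Delta\ell,\qquad
\Big|\int_t^\tau\phi\,u_i^T\bar y_i\Big|\le\alpha\Delta\ell\quad\text{for all }i\text{ and }\tau\in[t,s].
\end{equation}
A fast square wave with steep linear edges has these properties, as one sees by approximating $u$ in $L_1$ by step functions. Try the \emph{idle} path $(w,y)=0$ and the \emph{full} path $(w,y)=\alpha\phi\,\xi$, and apply the first of the following cases that holds.

\begin{itemize}
\item[1.] \emph{The idle path causes a first packet at a time $\tau\in(t,s)$.} Follow it until $\tau$.
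\item[2.] \emph{The full path causes a first packet at a time $\tau\in(t,s)$.} In (C), follow it until $\tau$.

In (P) and (PC), some sensor $j$ sends at $\tau$, because a controller that has received nothing behaves as on the idle path. Follow the path $\alpha\phi\,\xi^{(j)}$ instead. Until a packet is sent, sensor $j$ has the same information as on the full path, and all other agents have the same information as on the idle path. So no packet is sent before $\tau$, and sensor $j$ again sends at $\tau$. Stop there.
\item[3.] \emph{Neither path causes a packet in $(t,s)$.} Follow the full path until $s$.
\end{itemize}

End the round with a reset of tolerance at most $\alpha^2\Delta\ell$. In cases 1 and 2 take the tolerance at most $s-\tau$ as well. Let $t'$ be the end of the round. Then $t'-t\le2$, and $t'<s$ in cases 1 and 2.

In case 3 the output vanishes at both ends of the full path. By \eqref{eq:J} and \eqref{eq:phi}, $J_i$ gains at least $\alpha^2\ell(a_i(\xi)-2\Delta)$ along it. Allowing for the cost and the duration of the reset,
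\begin{equation}
\label{eq:quiet}
J_i(t')-J_i(t)\ge\alpha^2(t'-t)\big(a_i(\xi)-4\Delta\big).
\end{equation}

In cases 1 and 2, call subsystem $i$ \emph{hit} if $y_i(\tau)\ne0$ and it receives an impulse in $[\tau,t']$. Put $\chi_i=1$ if it is hit, and $\chi_i=0$ otherwise. Consider the contribution of $-\frac d{dt}E_i$ to \eqref{eq:J} over the round. If subsystem $i$ receives no impulse, it is zero, because $y_i$ moves continuously from zero back to zero. In any case it is at least $-E_i(y(\tau))$, because ramps contribute nonnegative amounts. So it is at least $-\alpha^2\chi_iE_i(\bar y)$. The other terms contribute at least $-\alpha^2(\ell+2\Delta\ell)$. Since $t'-t\le\ell\le\Delta\le1$,
\begin{equation}
\label{eq:noisy}
J_i(t')-J_i(t)\ge\alpha^2\big((t'-t)a_i(\xi)-4\Delta-\chi_iE_i(\bar y)\big).
\end{equation}
The same estimates show that no path tried or followed in a round takes $J_i$ below $J_i(t)-4\alpha^2$.

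\emph{If subsystem $i$ is hit, then each of its links carries a packet in $(t,t']$.} Indeed, in (P) and (PC), $y_i(\tau)\ne0$ forces $i=j$, so uplink $i$ is used. In (C) and (PC), an impulse before $s$ requires a new plan for actuator $i$, so downlink $i$ is used.

\emph{Step 5: epochs.} For $k=1,\dots,k^*$, epoch $k$ repeats rounds with one pattern $\xi^k=(\bar w^k,\bar y^k)$ until at least $L$ time units have passed. Its length $L_k$ lies in $[L,2L]$, so all epochs end by time $T$. Let $H_i$ count its rounds in which subsystem $i$ is hit, and let $P$ count its rounds of cases 1 and 2. Apply (R) to the epoch, and use $B(T)\le\eps L$ and the last statement of Step 4. We obtain $r^k\in\C_0$ with
\[
H_i\le L_k(r_i^k+2\eps),\qquad P\le2n(\bar r+1)L_k .
\]
In (PC), $r^k$ is the entrywise minimum of the uplink and downlink rates given by (R). It lies in $\C_0$ because a medium is closed under lowering entries. Put $r^k_0=0$. Adding \eqref{eq:quiet} and \eqref{eq:noisy} over the epoch, and using the values of $\eps$ and $\Delta$, we find that $J_i$ gains at least
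\begin{equation}
\label{eq:epoch}
\alpha^2L_k\Big(a_i(\xi^k)-r_i^kE_i(\bar y^k)-\frac\eta2\Big)\ge A\Big(q_i^k+\frac\eta2\Big),
\end{equation}
where
\[
q^k_i=\frac{L_k}L\Big(a_i(\xi^k)-r_i^kE_i(\bar y^k)-\eta\Big),\qquad |q^k|\le\Gamma .
\]
We also need a bound for the completed rounds of an unfinished epoch. They last at most $2L$, and each link carries at most $2L(\bar r+2\eps)$ packets during them. The same sum shows that they lower $J_i$ by at most $2A(2+\bar r)\le A\Gamma$.

\emph{Step 6: choice of the patterns.} Let $\Sigma^k=q^1+\dots+q^k$, with $\Sigma^0=0$. Let $\Sigma^k_-$ be the vector with entries $\max\{-\Sigma_i^k,0\}$. Before epoch $k$, take $\lambda$ proportional to $\Sigma^{k-1}_-$, or arbitrary if this vector is zero. By \eqref{eq:eta}, choose $\xi^k\in\mathcal X$ with $F(\lambda,\xi^k)\ge\eta$. Whichever $r^k\in\C_0$ results, $\lambda^Tq^k\ge0$. Hence
\[
|\Sigma^k_-|^2\le|\Sigma^{k-1}_--q^k|^2\le|\Sigma^{k-1}_-|^2+\Gamma^2,
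\]
and every entry of $\Sigma^k$ is at least $-\Gamma\sqrt k$. By \eqref{eq:epoch}, at the end of epoch $k$,
\begin{equation}
\label{eq:total}
J_i\ \ge\ \frac34+A\Big(\frac{k\eta}2-\Gamma\sqrt k\Big)\ \ge\ \frac34-\frac{A\Gamma^2}{2\eta},\qquad i=0,\dots,n.
\end{equation}

\emph{Step 7: the construction is valid.} We argue by induction on the rounds. The accounts stay above $3/4$ during the first reset. Suppose that they have stayed positive up to the start of a round. The trajectory so far then belongs to a plant of the form \eqref{eq:adv} with $|w|\le1$, so all uses of (R) so far are justified. By \eqref{eq:total} and the last bound of Step 5, the round starts with
\[
J_i\ge\frac34-\frac{A\Gamma^2}{2\eta}-A\Gamma=\frac12+A\Gamma .
\]
As $4\alpha^2\le A\Gamma$, every path in the round keeps $J_i\ge1/2$.

Thus every finite stage of the construction is a closed-loop trajectory within $[0,T]$, and (R) bounds its number of packets by one fixed constant. So every reset ends. Each round contains a packet, reaches a planned impulse, or lasts at least $\Delta$. There are finitely many plans, each with finitely many impulses in $[0,T]$. So every epoch ends as well.

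After epoch $k^*$, \eqref{eq:total} and \eqref{eq:kstar} give $J_0>1+\beta$. That is, $\int\omega\,dt<-\beta$, which contradicts (D).
\end{proof}

\subsection{QSR-dissipativity with Holds and with Clocks}

The protocol of Theorem \ref{thm:suff} uses impulses at times chosen by the signal. Neither feature can be removed.

\begin{theorem}
\label{thm:hold}
Let $\omega$ be admissible. Suppose that a protocol, in any of the three architectures, has the property in Definition \ref{def:support} for some medium and some $\eps$. Suppose also that it applies impulses only at the instants of a fixed locally finite set, which may be empty. Then \eqref{eq:star} holds with $\psi=0$ for some positive $d_i$. Consequently every plant is already dissipative with $u=0$, with storage function $\sum_id_iV_i$.
\end{theorem}

\begin{proof}
Enlarge the medium to a box for which (R) holds with $\eps=0$. Suppose that \eqref{eq:star} with $\psi=0$ has no solution, and repeat the proof of Theorem \ref{thm:nec} with $\psi=0$. In Step 4, treat every instant of the fixed set as the time of a planned impulse. Rounds of cases 1 and 2 end before the next such instant, so no subsystem is ever hit. Then \eqref{eq:epoch} holds with $r^k=0$, and the same contradiction follows.
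\end{proof}

In particular, when control is needed, no trigger combined with zero-order holds can guarantee a finite packet rate uniformly over the class. A rate bound for such a scheme has to use more information about the dynamics than $\rho_i$ and $b_i$.

\subsection{QSR-dissipativity and $L_2$-stability over Dedicated Links}

Suppose that link $i$ has its own capacity $r_i\ge0$. In (PC), let $r_i$ be the smaller of the uplink and downlink capacities. Put
\[
\Lambda(r)=\diag\Big(\big(\rho_i+\tfrac{r_i}{2b_i}\big)I_{m_i}\Big).
\]

\begin{theorem}
\label{thm:ded}
In each architecture, dedicated links of rates $r$ support an admissible $\omega$ if and only if some $D=\diag(d_iI_{m_i})\succ0$ satisfies
\begin{equation}
\label{eq:lmi}
\begin{bmatrix}R&S-\frac12D\\[2pt] S^T-\frac12D&\;Q+\sym\big(D(\Lambda(r)+M)\big)\end{bmatrix}\succeq0 .
\end{equation}
They support $\gamma^2|w|^2-|y|^2$ for some finite $\gamma$ if and only if $\sym\big(D(\Lambda(r)+M)\big)\succ0$ for some such $D$.
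\end{theorem}

\begin{proof}
Here $\psi(\theta)=r^T\theta$. The right side of \eqref{eq:star} minus its left side is the quadratic form of \eqref{eq:lmi}, so Theorems \ref{thm:suff} and \ref{thm:nec} give the first claim. For the $L_2$-gain supply rate, \eqref{eq:lmi} implies $\sym(D(\Lambda+M))\succeq I$. Conversely, if $\sym(D(\Lambda+M))\succ0$, scale $D$ until this matrix is at least $2I$. Then \eqref{eq:lmi} holds for large $\gamma$.
\end{proof}

For $r=0$, \eqref{eq:lmi} is the classical test of \cite{moylanhill,amp}. Link $i$ therefore counts exactly as an increase of $r_i/(2b_i)$ in the index $\rho_i$.

\begin{example}
Take a negative feedback ring of $n\ge3$ scalar subsystems, with $(My)_1=k_1y_n$ and $(My)_i=-k_iy_{i-1}$ for $i\ge2$, where all $k_i>0$. By the secant criterion \cite{secant}, a positive diagonal $D$ with $\sym(D(\Lambda+M))\succ0$ exists exactly when the diagonal entries of $\Lambda$ are positive and their product exceeds $\cos^n(\pi/n)\prod_ik_i$. So the rate region for finite-gain $L_2$-stability is
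\[
\rho_i+\frac{r_i}{2b_i}>0\ \text{ for all }i,\qquad
\prod_{i=1}^n\Big(\rho_i+\frac{r_i}{2b_i}\Big)>\cos^n\Big(\frac\pi n\Big)\prod_{i=1}^nk_i .
\]
Minimizing $\sum_ir_i$ over its closure gives the water-filling rule $r_i=\max\{0,\,l-2b_i\rho_i\}$, for a common level $l$. More passive subsystems receive less capacity, and sufficiently passive ones receive none. For $n=3$, $b_i=1/2$, $\rho=(-1,0,8)$ and $k_1k_2k_3=256$, the infimum is $5$ packets per unit time, at $r=(3,2,0)$.
\end{example}

\subsection{QSR-dissipativity and Passivity over a Shared Medium}

In \eqref{eq:star} the maximizing rate vector may depend on $y$, whereas a fixed allocation must use one vector for all $y$. We first bound the resulting loss.

\begin{theorem}
\label{thm:gap}
If a medium $\C$ supports an admissible $\omega$, then there is $r\in\C_0$ such that dedicated links of rates $c_nr$ support $\omega$. Here $c_1=c_2=1$, and $c_n=2\ln(2n^2)$ for $n\ge3$.
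\end{theorem}

\begin{proof}
Theorem \ref{thm:nec} gives $d_i>0$ satisfying \eqref{eq:star}. The supremum over $w$ of $\sum_id_i\sigma_i-\omega$ is then finite for every $y$, so it is a quadratic form $y^T\Phi y$. Write $d_iE_i(y)=y^TF_iy$.

Let $X\succ0$ and $\theta_i=\tr F_iX$. By \eqref{eq:star}, $y^T\Phi y\le\psi(\theta)$ whenever $y^TF_iy\le\theta_i$ for all $i$. Theorem \ref{thm:sdp}(a), applied to the matrices $F_i/\theta_i$, gives
\[
\tr\Phi X\le c_n\max_{r\in\C_0}\sum_ir_i\tr F_iX .
\]
By continuity this holds for all $X\succeq0$. The minimax theorem on $\C_0\times\{X\succeq0:\tr X=1\}$ yields one $r\in\C_0$ with $\Phi\preceq c_n\sum_ir_iF_i$. This is \eqref{eq:star} for dedicated links of rates $c_nr$, and Theorem \ref{thm:suff} applies.
\end{proof}

We now take scalar subsystems and the goal $\omega=w^Ty-\rho_0|y|^2$ with $\rho_0\ge0$. Let $r_{\rm sh}$ be the least capacity of one shared channel that supports $\omega$. Let $r_{\rm ded}$ be the least sum of dedicated rates that supports it. In (PC), these capacities are provided on each side. Define the \emph{shortage matrix} $\Xi$ by
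\[
\Xi_{ij}=2\sqrt{b_ib_j}\,\big(\diag(\rho_0-\rho_1,\dots,\rho_0-\rho_n)-\sym M\big)_{ij}.
\]

\begin{theorem}
\label{thm:shared}
For scalar subsystems and this supply rate, in each architecture,
\[
r_{\rm sh}=\max_{\zeta\in[-1,1]^n}\zeta^T\Xi\zeta,\qquad
r_{\rm ded}=\max\{\tr\Xi X:\ X\succeq0,\ X_{ii}\le1\ \forall i\}.
\]
Moreover:
\begin{itemize}
\item[(a)] Computing $r_{\rm sh}$ is NP-hard.
\item[(b)] If $\Xi\succeq0$, then $r_{\rm ded}\le\frac\pi2r_{\rm sh}$. Over all data with $r_{\rm sh}>0$, the supremum of $r_{\rm ded}/r_{\rm sh}$ is of order $\log n$.
\item[(c)] If any medium supports $\omega$, it does so through the protocol of Theorem \ref{thm:suff} with all $d_i=1$, which does not use $M$, $\rho_i$ or $\rho_0$.
\end{itemize}
\end{theorem}

\begin{proof}
The input $w$ enters \eqref{eq:star} only through $\sum_i(d_i-1)w_iy_i$, so all $d_i$ must equal $1$. This proves (c). With $\zeta_i=y_i/\sqrt{2b_i}$, condition \eqref{eq:star} becomes
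\[
\zeta^T\Xi\zeta\le\psi(\zeta_1^2,\dots,\zeta_n^2)\qquad\text{for all }\zeta .
\]
For a shared channel of capacity $c$, the right side is $c\max_i\zeta_i^2$, which gives the formula for $r_{\rm sh}$. For dedicated links the condition is $\diag(r)\succeq\Xi$. Minimizing $\sum_ir_i$ over $r\ge0$ is a strictly feasible semidefinite program, and its dual is the formula for $r_{\rm ded}$.

Every symmetric $\Xi$ occurs, by taking $b_i=1/2$, $\rho_i=\rho_0$ and $M=-\Xi$. So (b) follows from Theorem \ref{thm:sdp}. If $\Xi$ is the Laplacian of a graph, then $\zeta^T\Xi\zeta$ is the sum of $(\zeta_i-\zeta_j)^2$ over the edges. This convex function is largest at a vertex of the cube, so $r_{\rm sh}$ is four times the size of a maximum cut. Computing that size is NP-hard \cite{gjs}, which proves (a).
\end{proof}

\begin{example}
Take three passive subsystems with $b_i=1/2$ that repel one another, so that $-M$ is the Laplacian of a triangle, and let $\rho_0=0$. A maximum cut has two edges, so one shared channel passivates the network exactly when its capacity is at least $8$. The largest eigenvalue of the Laplacian is $3$. By symmetry and convexity, the best dedicated allocation is $(3,3,3)$, with total $9$. By Theorem \ref{thm:gap}, no network of two subsystems shows such a difference.
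\end{example}

\begin{example}
The converse does not extend to randomized protocols that are passive only in expectation. Take scalar subsystems with $\rho_i=\rho_0=0$, $b_i=1$ and $M=-\frac1n\one\one^T$. Theorem \ref{thm:shared} gives $r_{\rm sh}=2n$.

Put $c=1/(1+\sqrt n)$. In architecture (P), let each sensor send its output at independent Poisson times of rate $1/(nc)$. When $y_i$ arrives, apply the impulse $-y_i$ to subsystem $i$ and $-cy_i$ to every other subsystem. Since $1+(n-1)c^2=2(1-c)$, Lemma \ref{lem:kick} shows that $\sum_jV_j$ changes by at most $-c\,y_i\one^Ty$. The impulses therefore contribute a drift of at most $-\frac1n(\one^Ty)^2$, which cancels the power $\frac1n(\one^Ty)^2$ injected by the coupling. For bounded nonanticipating $w$ all the expectations are finite, because $\sum_jV_j$ grows at most exponentially between packets and by a bounded factor at each packet. The network is thus passive in expectation at total rate $1+\sqrt n$.
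\end{example}

\section{Conclusion}
\label{sec:con}

For networks of output feedback passive subsystems with bounded high-frequency gains, we found the exact worst-case trade-off between passivity and packet rate under deterministic protocols with ideal links and impulsive actuation. The compositional test of dissipativity theory, with one added term for the medium, is necessary and sufficient. Neither central sensing nor central actuation improves on local threshold triggers that hear one another. Dynamic sharing of the medium can improve on a fixed allocation, by a factor whose largest value is of order $\log n$.

The converse is a worst-case statement over a class that contains time-varying subsystems, and a known model may need fewer packets. We have not treated delays, packet losses, actuator limits, or subsystems with feedthrough and nonzero input passivity indices. Example 3 shows that randomized protocols have a different rate region on the plant's side, and we have not determined it.

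\end{document}
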